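\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\qex}{\hfill\ensuremath{\blacktriangle}}

\title{A BK inequality for stable reasons on the discrete cube,\\ and its failure for arbitrary events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the lenient box operation of Goldstein and Rinott, two disjoint sets of coordinates need only give events $A$ and $B$ conditional probabilities at least $s$ and $t$. Such reasons may rest on withheld evidence. We call a reason \emph{stable} if its threshold is still met whichever further coordinates of the outcome are revealed, and write $A\boxdot_{st}B$ for the event that $A$ and $B$ have disjoint stable reasons. We ask whether this operation obeys an inequality of van den Berg--Kesten--Reimer type, with $A$ and $B$ themselves on the right-hand side.

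For increasing events and any product measure on $\{0,1\}^n$ it does:
\[
P(A\boxdot_{st}B)\le \frac{P(A)P(B)}{st},
\]
and the constant is sharp. For arbitrary events and $(s,t)\ne(1,1)$, the trivial bound $\min\{P(A),P(B)\}$ is asymptotically attained as $n\to\infty$, even for fair coins and with one of the events increasing.

The failure comes from a theorem about all events. Take $n$ independent bits of fixed bias, fix $r\ge2$ and $\gamma>1/3$, and let $n$ be large. Any event $E$ can be enlarged, by Hamming distance $n^\gamma$ and by a set $Z$ of probability at most $e^{-n^c}$, so that each outcome in $E\setminus Z$ has $r$ disjoint stable reasons for the enlarged event, with threshold $1-e^{-n^c}$. We also give a stricter notion of stability under which the displayed inequality holds for all events in all finite products of probability spaces.
\end{abstract}

\section{Introduction}\label{sec:intro}

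Let $S=\prod_{i=1}^nS_i$ carry a product probability measure $P$, and let $\bX$ have law $P$. For $K\subseteq[n]=\{1,\ldots,n\}$ let $[\bx]_K$ be the set of points that agree with $\bx$ on $K$. We call $K$ a \emph{witness} for the event $A$ at $\bx$ if $[\bx]_K\subseteq A$, and write $A\Box B$ for the set of outcomes at which $A$ and $B$ have disjoint witnesses. On finite spaces,
\begin{equation}\label{eq:bkr}
P(A\Box B)\le P(A)P(B).
\end{equation}
For increasing subsets of $\{0,1\}^n$ this is the BK inequality of van den Berg and Kesten \cite{BK}. Their conjecture that monotonicity is unnecessary was confirmed by Reimer \cite{Rei}, and the general statement is known as the BKR inequality. See \cite{GR07,AGH} for infinite spaces.

Goldstein and Rinott \cite{GR} considered reasons that make an event likely without making it certain. Write $P(A\mid\bx_K)$ and $\E[f\mid\bx_K]$ for the result of fixing the coordinates in $K$ at their values in $\bx$ and integrating out the rest. Their \emph{lenient box}, denoted here by $A\Box_{st}B$, is the set of $\bx$ such that $P(A\mid\bx_K)\ge s$ and $P(B\mid\bx_L)\ge t$ for some disjoint $K$ and $L$. They proved
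\begin{equation}\label{eq:GR}
P(A\Box_{st}B)\le P(A_s)P(B_t),\qquad\mbox{where }A_s=\{\bx:\max_KP(A\mid\bx_K)\ge s\}.
\end{equation}
The inflated sets $A_s$ and $B_t$ can be far larger than $A$ and $B$, and they cannot be avoided.

\begin{example}[Withholding the tails]\label{ex:cherry}
Toss $n$ fair coins, and let $A=B$ be the event that at least $0.6n$ of them show heads. Show half of the heads to Alice and the other half to Bob. For a typical outcome each of them now expects about $n/4+3n/8=0.625n$ heads. Hence $P(A\Box_{st}B)\to1$ for fixed $s,t<1$, although $P(A)$ is exponentially small.\qex
\end{example}

Alice and Bob would change their minds on seeing the tails. It is natural to admit only reasons that cannot be overturned in this way. For $s\in(0,1]$, call $K$ an \emph{$s$-stable reason} for $A$ at $\bx$ if
\begin{equation}\label{eq:stable}
P(A\mid\bx_M)\ge s\qquad\mbox{for all $M$ with }K\subseteq M\subseteq[n].
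\end{equation}
The \emph{stable box} $A\boxdot_{st}B$ is the set of $\bx$ at which $A$ has an $s$-stable reason and $B$ has a $t$-stable reason disjoint from it. Witnesses are stable, and $M=[n]$ is allowed in \eqref{eq:stable}, so
\[
A\Box B\ \subseteq\ A\boxdot_{st}B\ \subseteq\ (A\Box_{st}B)\cap A\cap B .
\]
Supersets of stable reasons are stable, so the two reasons may be taken to be complementary. Stability therefore restores the two properties of the classical box that the lenient box loses in Examples 5.1 and 5.2 of \cite{GR}. On a finite space with full support, $A\boxdot_{11}B=A\Box B$.

Does the stable box satisfy a version of \eqref{eq:bkr} without inflation? The answer separates the theorem of van den Berg and Kesten from that of Reimer. Fix $a,b\in(0,1)$ and $(s,t)\in(0,1]^2$ with $(s,t)\ne(1,1)$, and consider product measures on cubes $\{0,1\}^n$ of all dimensions. The largest possible limit of $P(A\boxdot_{st}B)$ when $P(A)\to a$ and $P(B)\to b$ is
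\begin{equation}\label{eq:answer}
\min\Big\{a,\,b,\,\frac{ab}{st}\Big\}\quad\mbox{for increasing events,}\qquad\quad
\min\{a,\,b\}\quad\mbox{for arbitrary events.}
\end{equation}
At $(s,t)=(1,1)$ it is $ab$ in both cases. So the BK bound changes continuously when leniency is introduced, while Reimer's bound is lost entirely.

The first half of \eqref{eq:answer} is proved in Section \ref{sec:inc} by adapting the usual proof of the BK inequality. Section \ref{sec:ex} gives two explicit examples that mark its limits: one with increasing events on a three letter alphabet, and one with fair coins and exponentially small leniency. Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}. It says that for independent bits of fixed bias, a Hamming enlargement of radius $n^{1/3+\epsilon}$ and a negligible exceptional set suffice to give any event any fixed number of disjoint stable reasons. The second half of \eqref{eq:answer} follows. Section \ref{sec:hybrid} shows how to strengthen \eqref{eq:stable} so that an inequality holds for all events. Related work is discussed in Section \ref{sec:earlier}, and a probabilistic construction needed for the main theorem is carried out in Section \ref{sec:app}.

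\section{Increasing Events}\label{sec:inc}

As in \cite{GR07}, it is convenient to work with functions. For measurable $f\ge0$ put
\begin{equation}\label{eq:fstar}
f^*_K(\bx)=\min_{M\supseteq K}\E[f\mid\bx_M].
\end{equation}
Thus $K$ is an $s$-stable reason for $A$ at $\bx$ exactly when $({\bf 1}_A)^*_K(\bx)\ge s$.

\begin{theorem}\label{thm:inc}
Let $P$ be a product measure on $\{0,1\}^n$, and let $f_1,\ldots,f_r$ be nonnegative and increasing. Then, with the maximum taken over pairwise disjoint sets,
\begin{equation}\label{eq:inc}
\E\Big\{\max_{K_1,\ldots,K_r}\prod_{j=1}^r(f_j)^*_{K_j}(\bX)\Big\}\le\prod_{j=1}^r\E f_j(\bX).
\end{equation}
In particular, for increasing events $A$ and $B$ and $s,t\in(0,1]$,
\begin{equation}\label{eq:incset}
P(A\boxdot_{st}B)\le\frac{P(A)P(B)}{st}.
\end{equation}
\end{theorem}

\begin{proof}
Since $f^*_K$ increases with $K$, we may maximize over ordered partitions, with empty parts allowed. Let $p_i=P(X_i=1)$, and extend each $f_j$ to the function on $[0,1]^n$ that is affine in each variable. The extension is nonnegative and increasing. Define $\bx^K$ by $x^K_i=x_i$ for $i\in K$ and $x^K_i=p_ix_i$ for $i\notin K$. The choice $M=K\cup\{i:x_i=0\}$ in \eqref{eq:fstar} gives $(f_j)^*_K(\bx)\le f_j(\bx^K)$.

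Let $\bX,\bY^1,\ldots,\bY^r$ be independent with law $P$. For $0\le m\le n$ set
\[
H_m=\E\Big\{\max_{K_1,\ldots,K_r}\prod_{j=1}^rf_j\big(Y^j_1,\ldots,Y^j_m,X^{K_j}_{m+1},\ldots,X^{K_j}_n\big)\Big\},
\]
where the maximum is over partitions of $\{m+1,\ldots,n\}$. The left side of \eqref{eq:inc} is at most $H_0$, and the right side equals $H_n$. It remains to show that $H_{m-1}\le H_m$.

Condition on all variables whose coordinate index is not $m$, and write $p=p_m$. For ${\bf u}\in[0,1]^r$ let
\[
\phi({\bf u})=\max_{K_1,\ldots,K_r}\prod_{j=1}^rf_j\big(Y^j_1,\ldots,Y^j_{m-1},u_j,X^{K_j}_{m+1},\ldots,X^{K_j}_n\big),
\]
again over partitions of $\{m+1,\ldots,n\}$. This function is increasing, and it is convex in each variable separately. Let ${\bf u}^j$ have $j$th entry $1$ and all other entries $p$. The conditional expectation of the variable defining $H_{m-1}$ is
\[
(1-p)\phi({\bf 0})+p\max_j\phi({\bf u}^j),
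\]
where $j$ indexes the part that receives coordinate $m$. For $H_m$ it is $\E\phi({\bf U})$, where $U_1,\ldots,U_r$ are independent Bernoulli$(p)$ variables. Fix $j$ and split according to the value of $U_j$. Using monotonicity when $U_j=0$, and Jensen's inequality in each of the other variables when $U_j=1$, we get $\E\phi({\bf U})\ge(1-p)\phi({\bf 0})+p\,\phi({\bf u}^j)$. This proves \eqref{eq:inc}.

For $f_1={\bf 1}_A$ and $f_2={\bf 1}_B$ the maximum in \eqref{eq:inc} is at least $st$ on $A\boxdot_{st}B$, which gives \eqref{eq:incset}.
\end{proof}

\begin{example}[Sharpness]\label{ex:sharp}
Given $a,b,s,t\in(0,1]$, let $w=\max\{a,b,st\}$. Take four coins with $p_1\ge s$, $p_2\ge t$, $p_1p_2=w$, $p_3=a/w$ and $p_4=b/w$. The events
\[
A=\{x_1=x_2=x_3=1\},\qquad B=\{x_1=x_2=x_4=1\}
\]
have probabilities $a$ and $b$. At the outcome $(1,1,1,1)$, the set $\{2,3\}$ is an $s$-stable reason for $A$, and $\{1,4\}$ is a $t$-stable reason for $B$. Hence
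\[
P(A\boxdot_{st}B)=ab/w=\min\{a,b,ab/(st)\}.
\]
Together with Theorem \ref{thm:inc}, this proves the first half of \eqref{eq:answer}.\qex
\end{example}

\section{Stable Box Examples}\label{sec:ex}

Theorem \ref{thm:inc} assumes that the coordinates are binary and that the events are increasing. We drop these assumptions one at a time. In checking \eqref{eq:stable} we refer to $M^c$, an arbitrary subset of $K^c$, as the set of \emph{hidden} coordinates.

\begin{example}[A biased three sided coin]\label{ex:three}
Fix $\mu>0$, and let the coordinates take the values $0<1<2$, with $P(X_i=0)=\mu/n$ and $P(X_i=2)=n^{-1/4}$. Let $N$ be the number of twos, and consider the increasing events
\[
A=\{\mbox{no coordinate equals }0\},\qquad B=A\cup\{N\ge n^{3/4}+n^{2/5}\}.
\]
By Chebyshev's inequality, $|N-n^{3/4}|<n^{2/5}$ with probability tending to one. So $P(A)$ and $P(B)$ both tend to $e^{-\mu}$.

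Let $\bx\in A$ have $N$ in this range. Show Alice the ones and Bob the twos. At most $2n^{3/4}$ coordinates can be hidden from Alice, so her conditional probability of $A$ is always at least $1-2\mu n^{-1/4}$. Now suppose a set $J$ of ones is hidden from Bob. If $|J|\le n^{3/4}$, his conditional probability of $A\subseteq B$ is at least $1-\mu n^{-1/4}$. Otherwise the number of twos in $J$ is, for him, binomial with mean at least $n^{1/2}$. It exceeds $2n^{2/5}$ with probability $1-o(1)$, uniformly in $J$, and then $B$ occurs. Hence $P(A\boxdot_{st}B)\to e^{-\mu}$ for all fixed $s,t<1$, while $P(A)P(B)\to e^{-2\mu}$.\qex
\end{example}

The rare event added to $B$ works as an \emph{alarm}: when enough is hidden from Bob to put $A$ in doubt, he becomes nearly sure that the alarm has gone off. Section \ref{sec:main} builds alarms from ordinary coins. First we show that a smaller failure is already visible with three of them.

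\begin{example}[Three fair coins]\label{ex:gadget}
On $\{0,1\}^3$ with the uniform measure, define functions $f$ and $g$ and sets $K(\bz)$ by
\[
\begin{array}{c|cccccccc}
\bz&000&001&010&011&100&101&110&111\\ \hline
f(\bz)&7&7&3&7&0&0&3&3\\
g(\bz)&0&3&7&3&0&3&0&3\\
K(\bz)&\{1,2,3\}&\{1,2\}&\emptyset&\{1,3\}&\emptyset&\emptyset&\{1,2,3\}&\{1,2\}
\end{array}
\]
and let $L(\bz)=K(\bz)^c$. These have the following property.
\begin{itemize}
\item[($*$)] For every $\bz$ and $M\supseteq K(\bz)$, either $f$ is constant on $[\bz]_M$ or $\E[f\mid\bz_M]>f(\bz)$. The same holds for $g$ and $L(\bz)$.
\end{itemize}
Indeed, $\bz$ minimizes $f$ on $[\bz]_{K(\bz)}$ and minimizes $g$ on $[\bz]_{L(\bz)}$, with two exceptions. The first is $f(010)=3$. Here $f$ is constant when $\{1\}$ is hidden, and hiding $\{2\}$, $\{3\}$, $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{1,2,3\}$ gives the means $5$, $5$, $13/4$, $4$, $6$, $15/4$. The second is $g(011)=3$. Here $g$ is constant when $\{1\}$ is hidden, and hiding $\{3\}$, $\{1,3\}$ gives the means $5$, $13/4$.

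It follows that $f^*_{K(\bz)}(\bz)\,g^*_{L(\bz)}(\bz)=f(\bz)g(\bz)$ for all $\bz$. Since
\begin{equation}\label{eq:cov}
\E fg-\E f\,\E g=\frac{72}{8}-\frac{30}{8}\cdot\frac{19}{8}=\frac3{32}>0,
\end{equation}
inequality \eqref{eq:inc} fails for $f$ and $g$.\qex
\end{example}

For $n$ fair coins and $s,t>1-2^{-n}$, stable reasons are witnesses and \eqref{eq:bkr} applies. Powers of Example \ref{ex:gadget} show that a requirement of this exponential order is necessary.

\begin{proposition}\label{prop:exp}
There is $c>0$ such that for all large $n$ there are nonempty $A,B\subseteq\{0,1\}^n$ which, under the uniform measure, satisfy
\[
P(A\boxdot_{st}B)\ge e^{cn}P(A)P(B)\qquad\mbox{for }s=t=1-e^{-cn}.
\]
\end{proposition}

\begin{proof}
By ($*$) and differentiation at $\theta=0$, there is $\theta>0$ such that
\begin{equation}\label{eq:mgf}
\E[e^{-\theta f}\mid\bz_M]\le e^{-\theta f(\bz)}\qquad\mbox{for all $\bz$ and all }M\supseteq K(\bz),
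\end{equation}
and likewise for $g$ and $L(\bz)$. Form $N=\lfloor n/3\rfloor$ disjoint blocks of three coordinates, and let $F$ and $G$ be the sums of $f$ and $g$ over the blocks. Let $\sigma_f,\sigma_g$ be the standard deviations of $f,g$ and $\varrho$ their correlation. By \eqref{eq:cov}, and because $g$ is not a function of $f$, we have $0<\varrho<1$. For small $\delta>0$ put $u=\E f+\delta\sigma_f$ and $v=\E g+\delta\sigma_g$, and let
\[
A=\{F\ge N(u-\delta^2)\},\qquad B=\{G\ge N(v-\delta^2)\},\qquad C=\{F>Nu,\ G>Nv\}.
\]
Given $\bx\in C$, divide each block according to the table, obtaining disjoint sets $K$ and $L$. For $M\supseteq K$, Markov's inequality, independence of the blocks and \eqref{eq:mgf} give
\[
P(A^c\mid\bx_M)\le e^{\theta N(u-\delta^2)}e^{-\theta F(\bx)}\le e^{-\theta\delta^2N}.
\]
The same bound holds for $B$ and $L$. So $C\subseteq A\boxdot_{st}B$ whenever $s,t\le1-e^{-\theta\delta^2N}$.

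We now apply Cram\'er's theorem \cite[Section 2.2]{DZ} in dimensions one and two. For a bounded random vector with invertible covariance matrix $\Sigma$, the rate function at displacement $h$ from the mean is $\frac12h^{\top}\Sigma^{-1}h+O(|h|^3)$. Therefore
\begin{align*}
\limsup_{N\to\infty}\frac1N\log\big(P(A)P(B)\big)&\le-\delta^2+O(\delta^3),\\
\liminf_{N\to\infty}\frac1N\log P(C)&\ge-\frac{\delta^2}{1+\varrho}+O(\delta^3).
\end{align*}
As $\varrho>0$, it suffices to fix $\delta$ small and then take $c$ small.
\end{proof}

\section{Arbitrary Events}\label{sec:main}

The events in Proposition \ref{prop:exp} are rare, and the correlation behind it is weak. It leaves room for an approximate BKR inequality with an additive error that vanishes as $s,t\to1$. We now rule this out. Let $P_p$ be the law of $n$ independent Bernoulli$(p)$ variables, and let $E^{+k}$ be the set of points within Hamming distance $k$ of $E$.

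\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$, an integer $r\ge2$ and $\gamma\in(1/3,1/2)$. There are $c>0$ and $n_0$ such that for every $n\ge n_0$ and every nonempty $E\subseteq\{0,1\}^n$ there is an event $Z$ with $P_p(Z)\le e^{-n^c}$ and the following property. At every $\bx\in E\setminus Z$, the event
\[
A=E^{+n^\gamma}\cup Z
\]
has $r$ pairwise disjoint $(1-e^{-n^c})$-stable reasons $K_1,\ldots,K_r$.

Moreover, $K_r$ can be taken to be a witness for an event $B\subseteq A$ that does not depend on $\bx$ and is increasing whenever $E$ is.
\end{theorem}

What matters is that $\gamma$ may be smaller than $1/2$. With witnesses in place of stable reasons, \eqref{eq:bkr} would force $P_p(A)^2\ge P_p(E\setminus Z)$. For $E=\{\sum_ix_i\ge np\}$, that requires an enlargement of radius of order $\sqrt n$.

The proof has two ingredients. The first is an alarm. By holding a small set of coordinates, Alice can ensure that hiding any $k$ of the others makes a fixed rare event nearly certain. The sets she may need to hold come from a short list. The second ingredient is concentration of measure, which allows a slight enlargement of $E$ to ignore any one set on that list. Bob can then do without Alice's coordinates.

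The alarm is supplied by the next lemma, which is proved in Section \ref{sec:app}. The set $W$ stands for coordinates already given to other observers.

\begin{lemma}\label{lem:alarm}
Fix $p\in(0,1)$ and $\eta\in(0,1/18)$, and let $k=n^{1/3+3\eta}/3$. For all large $n$ there are sets $C_1,\ldots,C_n\subseteq[n]$, each of size at most $2n^{2/3}$, with the following property. For every $W\subseteq[n]$ and $\lambda\in[1,n^\eta]$ there is an event $D=D(W,\lambda)$, depending only on the coordinates outside $W$, such that:
\begin{itemize}
\item[(i)] $P_p(D)\le6e^{-\lambda/75}$;
\item[(ii)] for every $\bx\notin D$ there is a union $U$ of at most $6\lambda/5$ of the sets $C_v$ for which
\[
P_p(D\mid\bx_{J^c})\ge1-6e^{-\lambda/75}\qquad\mbox{whenever }J\subseteq[n]\setminus(W\cup U)\mbox{ and }|J|\ge k.
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $P=P_p$ and $\gamma=1/3+3\eta$. Take $k=n^\gamma/3$ and $C_1,\ldots,C_n$ from Lemma \ref{lem:alarm}. Throughout, $n$ is large in terms of $p$, $r$ and $\gamma$ only. Let $\cU(\ell)$ be the family of unions of at most $\ell$ of the sets $C_v$, including the empty union. It has at most $(n+1)^\ell$ members, each of size at most $2\ell n^{2/3}$. Put
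\[
c=\frac{\eta}{2r},\qquad\lambda_0=0,\qquad\lambda_j=n^{j\eta/r}\quad(1\le j\le r-1),\qquad\cU=\cU(2n^\eta).
\]

\emph{The alarms.} Let
\[
Z_1=\bigcup_{j=1}^{r-1}\ \bigcup_{W\in\cU(2\lambda_{j-1})}D(W,\lambda_j).
\]
Since $\lambda_{j-1}\log n=o(\lambda_j)$ and $\lambda_j\ge n^{2c}$ for $j\ge1$, part (i) of the lemma gives
\[
P(Z_1)\le\sum_{j=1}^{r-1}6(n+1)^{2\lambda_{j-1}}e^{-\lambda_j/75}\le\tfrac12e^{-n^c}.
\]

\emph{The enlargement.} Let $d(\bx)$ be the Hamming distance from $\bx$ to $E$, and for $W\in\cU$ let $d_W(\bx)=\E[d\mid\bx_{W^c}]$. Changing one coordinate changes each of $d$ and $d_W$ by at most one, and $d_W$ does not depend on the coordinates in $W$. Let
\[
Z_2=\{\bx:|d(\bx)-d_W(\bx)|>k\mbox{ for some }W\in\cU\}.
\]
Members of $\cU$ have size at most $4n^{2/3+\eta}$. The bounded differences inequality \eqref{eq:mcd}, applied conditionally on $\bX_{W^c}$, therefore gives
\[
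P(Z_2)\le2|\cU|\exp\Big(-\frac{2k^2}{4n^{2/3+\eta}}\Big)\le2(n+1)^{2n^\eta}e^{-n^{5\eta}/18}\le\tfrac12e^{-n^c}.
\]
Set $Z=Z_1\cup Z_2$, and define
\[
B=\Big\{\min_{W\in\cU}d_W\le k\Big\},\qquad B'=\Big\{\min_{W\in\cU}d_W\le2k\Big\}.
\]
On $B'\setminus Z_2$ we have $d\le3k=n^\gamma$, so $B\subseteq B'\subseteq A$. If $E$ is increasing then $d$ is decreasing, hence so is every $d_W$, and $B$ is increasing.

\emph{The reasons.} Fix $\bx\in E\setminus Z$. Since $d(\bx)=0$ and $\bx\notin Z_2$,
\begin{equation}\label{eq:dW}
d_W(\bx)\le k\qquad\mbox{for all }W\in\cU.
\end{equation}
We construct sets $W_j\in\cU(2\lambda_j)\subseteq\cU$ for $0\le j\le r-1$, starting from $W_0=\emptyset$. Given $W_{j-1}$, the event $D_j=D(W_{j-1},\lambda_j)$ is contained in $Z_1$, so it does not contain $\bx$. Let $U_j$ be the set provided by part (ii) of the lemma, and put $W_j=W_{j-1}\cup U_j$. This is a union of at most $2\lambda_{j-1}+6\lambda_j/5\le2\lambda_j$ of the $C_v$, as required. The sets
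\[
K_j=W_j\setminus W_{j-1}\quad(1\le j\le r-1),\qquad K_r=[n]\setminus W_{r-1}
\]
are pairwise disjoint.

\emph{Stability.} The function $d_{W_{r-1}}$ is constant on $[\bx]_{K_r}$, so \eqref{eq:dW} gives $[\bx]_{K_r}\subseteq B$. Thus $K_r$ is a witness for $B$, and hence for $A$.

Now let $j<r$ and $M\supseteq K_j$. Put $J=M^c\setminus W_{j-1}$, and note that $J$ is disjoint from $W_{j-1}\cup K_j=W_{j-1}\cup U_j$. If $|J|<k$, then every $\by\in[\bx]_M$ satisfies
\[
d_{W_{j-1}}(\by)\le d_{W_{j-1}}(\bx)+|J|\le2k,
\]
so $[\bx]_M\subseteq B'\subseteq A$ and $P(A\mid\bx_M)=1$. If $|J|\ge k$, we use that $D_j\subseteq A$ does not depend on the coordinates in $W_{j-1}$. By part (ii) of the lemma,
\[
P(A\mid\bx_M)\ge P(D_j\mid\bx_M)=P(D_j\mid\bx_{J^c})\ge1-6e^{-\lambda_j/75}\ge1-e^{-n^c}.
\]
So $K_j$ is a $(1-e^{-n^c})$-stable reason for $A$ at $\bx$.
\end{proof}

Since $A\boxdot_{st}B\subseteq A\cap B$, the next result proves the second half of \eqref{eq:answer}. If $s=1$ and $t<1$, one exchanges the two events.

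\begin{corollary}\label{cor:main}
Fix $p,a,b\in(0,1)$. There are $c>0$ and events $A_n,B_n\subseteq\{0,1\}^n$, with $B_n$ increasing, such that for $s_n=1-e^{-n^c}$,
\[
P_p(A_n)\to a,\qquad P_p(B_n)\to b,\qquad P_p(A_n\boxdot_{s_n,1}B_n)\to\min\{a,b\}.
\]
\end{corollary}

\begin{proof}
For $u\in(0,1)$ let $T_u=\{\sum_ix_i\ge np+z_u\sqrt{np(1-p)}\}$, where a standard normal variable exceeds $z_u$ with probability $u$. Apply Theorem \ref{thm:main} to $E=T_{\min\{a,b\}}$ with $r=2$ and $\gamma=2/5$. By the central limit theorem, $P_p(T_u)\to u$ and $P_p(E^{+n^\gamma}\setminus E)\to0$. Hence $P_p(B\setminus E)\le P_p(A\setminus E)\to0$. The events $A_n=A\cup T_a$ and $B_n=B\cup T_b$ thus have probabilities tending to $a$ and $b$, and $A_n\boxdot_{s_n,1}B_n$ contains $E\setminus Z$.
\end{proof}

In the same way, for any fixed $r$, the majority event for fair coins can be altered on a set of probability $o(1)$ so that it has $r$ disjoint $(1-o(1))$-stable reasons with probability tending to $1/2$. If the altered event is required to be increasing, Theorem \ref{thm:inc} bounds that probability by $2^{-r}+o(1)$.

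Some enlargement is needed in Theorem \ref{thm:main}. If $p=1/2$ and $A$ differs from a parity event on a set of probability $o(1)$, then at most points of $A$ every $s$-stable reason with $s>1/2$ contains the first coordinate. We do not know whether the exponent $1/3$ can be lowered.

\section{A Hybrid Inequality for All Events}\label{sec:hybrid}

Let $\bY$ have law $P$, and let $\langle\bx,\by\rangle_M$ be the hybrid point that agrees with $\bx$ on $M$ and with $\by$ elsewhere. Definition \eqref{eq:fstar} reads $f^*_K(\bx)=\min_{M\supseteq K}\E f(\langle\bx,\bY\rangle_M)$. Exchanging the minimum and the expectation gives
\[
\widetilde f_K(\bx)=\E\min_{M\supseteq K}f(\langle\bx,\bY\rangle_M)\ \le\ f^*_K(\bx).
\]
In $f^*_K$ an opponent decides which coordinates outside $K$ to resample. In $\widetilde f_K$ he sees the new values before deciding. This one change restores the inequality for all events.

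We use Reimer's lemma \cite{Rei}, in the form stated in \cite[Proposition 1.3]{BJ}. With $\bar\omega$ denoting the result of flipping every coordinate of $\omega$, it says that
\begin{equation}\label{eq:reimer}
|A\Box B|\le|\{\omega\in A:\bar\omega\in B\}|\qquad\mbox{for all }A,B\subseteq\{0,1\}^n.
\end{equation}

\begin{proposition}\label{prop:hybrid}
For nonnegative measurable $f$ and $g$ on any finite product of probability spaces,
\[
\E\Big\{\max_{K\cap L=\emptyset}\widetilde f_K(\bX)\,\widetilde g_L(\bX)\Big\}\le\E f(\bX)\,\E g(\bX).
\]
In particular, \eqref{eq:incset} holds for all events if reasons are required to satisfy $\widetilde{({\bf 1}_A)}_K\ge s$ and $\widetilde{({\bf 1}_B)}_L\ge t$.
\end{proposition}

\begin{proof}
We may take $L=K^c$. The minimum defining $\widetilde f_K$ involves only $\bY_{K^c}$, and the one defining $\widetilde g_{K^c}$ involves only $\bY_K$. By independence, the left side is at most $\E\Psi(\bX,\bY)$, where $\bX$ and $\bY$ are independent and
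\[
\Psi(\bx,\by)=\max_K\Big\{\min_{M\supseteq K}f(\langle\bx,\by\rangle_M)\min_{M\supseteq K^c}g(\langle\bx,\by\rangle_M)\Big\}.
\]
For $\omega\in\{0,1\}^n$ let $\bZ^\omega=\langle\bX,\bY\rangle_{\{i:\omega_i=1\}}$, and put $F(\omega)=f(\bZ^\omega)$ and $G(\omega)=g(\bZ^\omega)$. Then
\[
\Psi(\bZ^\omega,\bZ^{\bar\omega})=\max_K\Big\{\min_{[\omega]_K}F\min_{[\omega]_{K^c}}G\Big\}
\le\int_0^\infty\!\!\int_0^\infty{\bf 1}\big(\omega\in\{F>u\}\Box\{G>v\}\big)\,du\,dv.
\]
Summing over $\omega$ and applying \eqref{eq:reimer} gives $\sum_\omega\Psi(\bZ^\omega,\bZ^{\bar\omega})\le\sum_\omega F(\omega)G(\bar\omega)$. Each pair $(\bZ^\omega,\bZ^{\bar\omega})$ has the law of $(\bX,\bY)$, so taking expectations completes the proof.
\end{proof}

Suppose that $f$ is defined on $\{0,1\}^n$ and is monotone in each coordinate, in a direction that may depend on the coordinate. Let $M$ consist of $K$ and the coordinates at which $\bx$ takes the less favorable value. This $M$ attains the minimum in $\widetilde f_K(\bx)$ for every value of $\bY$, so $\widetilde f_K=f^*_K$. Hence \eqref{eq:incset} holds for any two events of this kind, even if their directions differ.

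\begin{example}[Percolation with annihilation]
In Example 5.3 of \cite{GR}, $n$ independent points in the unit square, with density at most $c$, form a geometric graph. A point loses its edges if another point lies within distance $q>0$ of it. The events $A$ and $B$ are the horizontal and vertical crossings, and their classical box is empty. Let $\tau$ be the area of the unit ball, and suppose that $c\tau q^2\ell<1$. Let $C$ be the event that there are vertex disjoint crossings in the two directions, each using at most $\ell$ points, none of which is within distance $q$ of another of the $n$ points.

Let $\bx\in C$, and let $K$ index one of the two crossings. That crossing survives in every hybrid $\langle\bx,\bY\rangle_M$ with $M\supseteq K$, unless some $Y_i$ falls within distance $q$ of one of its points. Proposition \ref{prop:hybrid} therefore gives
\[
P(C)\le(1-c\tau q^2\ell)^{-2n}P(A)P(B),
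\]
with no inflation of $A$ or $B$.\qex
\end{example}

\section{Earlier Results on Approximate Reasons}\label{sec:earlier}

The closest earlier result is \eqref{eq:GR}, which also bounds the stable box. In Example \ref{ex:cherry} its right side tends to one, whereas that of \eqref{eq:incset} is exponentially small. Other refinements of the BK inequality, such as the extension to many events in \cite{BaK}, the equality cases in \cite{CT} and the lower bounds on the gap in \cite{Te}, deal with exact witnesses. We know of no earlier result like Theorem \ref{thm:main}.

The two positive results use established methods. The proof of Theorem \ref{thm:inc} is the splitting argument of \cite{BF} (see also \cite{CT}), with an added use of Jensen's inequality. Inequality \eqref{eq:incset} can also be derived by applying the `new better than used' theorem of \cite{BK} to geometric variables. The proof of Proposition \ref{prop:hybrid} follows the usual passage from \eqref{eq:reimer} to \eqref{eq:bkr}, for which see \cite{Tal,Rei,BJ}.

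The underlying notions appear in other fields. Sets of coordinates that make an event likely are studied as explanations of classifier decisions in \cite{WMHK}, and explanations that persist when features are added are called stable in \cite{XAW}. The demand that a high probability survive further conditioning goes back at least to Skyrms' notion of resiliency \cite{Sk}. To our knowledge, none of these works considers disjoint occurrence.

\section{Appendix on the Alarm}\label{sec:app}

We use two standard bounds. If $N$ is binomial with mean $\mu$ and $0<\epsilon\le1$, then
\begin{equation}\label{eq:chernoff}
\Pr(|N-\mu|\ge\epsilon\mu)\le2e^{-\epsilon^2\mu/3}.
\end{equation}
If $\Phi$ is a function of finitely many independent variables, and changing the $i$th changes $\Phi$ by at most $c_i$, then by McDiarmid's inequality \cite{McD},
\begin{equation}\label{eq:mcd}
\Pr(|\Phi-\E\Phi|\ge u)\le2\exp\Big(-2u^2\Big/\sum_ic_i^2\Big).
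\end{equation}

The idea of the construction is to attach to each set $C_v$ a random test that is rarely passed. Alice holds the coordinates of the tests that $\bx$ passes. Hiding many other coordinates leaves those tests passed and gives most of the rest a new chance. The total number of passes is then atypically large.

\begin{proof}[Proof of Lemma \ref{lem:alarm}]
Let $m=n^{2\eta}$ and $\rho=\max\{p,1-p\}<1$. We write $\Pr$ and $\E$ for the randomness of the construction.

\emph{The sets.} This step is the standard random construction of a sampler. Put each $i\in[n]$ into each $C_v$ independently with probability $n^{-1/3}$. By \eqref{eq:chernoff}, with probability tending to one all the $C_v$ have size at most $2n^{2/3}$. For $J\subseteq[n]$ let
\[
V_J=\{v:|C_v\cap J|\ge m\}.
\]
If $|J|\ge k$, then $|C_v\cap J|$ has mean at least $n^{3\eta}/3\ge2m$, so $\Pr(v\notin V_J)\le2e^{-m/6}$, independently over $v$. The probability that some such $J$ has $|V_J|<3n/4$ is at most $4^n(2e^{-m/6})^{n/4}$, which tends to zero. We may therefore fix sets $C_v$ of the required size with
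\begin{equation}\label{eq:sampler}
|V_J|\ge3n/4\qquad\mbox{whenever }|J|\ge k.
\end{equation}

\emph{The tests.} Fix $W$ and $\lambda$, and let $C_v'=C_v\setminus W$. Let $\xi_v(\bz)$, for $v\in[n]$ and $\bz\in\{0,1\}^{C'_v}$, be independent Bernoulli$(\lambda/n)$ variables. Define
\[
h(\bx)=\sum_{v=1}^n\xi_v(\bx_{C'_v}),\qquad D=\{\bx:|h(\bx)-\lambda|>\lambda/5\}.
\]
The event $D$ depends only on the coordinates outside $W$. For each fixed $\bx$, the variable $h(\bx)$ is binomial with mean $\lambda$, so $\E P_p(D)\le2e^{-\lambda/75}$ by \eqref{eq:chernoff}. By Markov's inequality, (i) holds with probability at least $2/3$.

Next fix $\bx$ and $J\subseteq[n]\setminus W$ with $|J|\ge k$, and let
\[
h_J(\by)=\sum_{v\in V_J}\xi_v(\by_{C'_v}),\qquad\Phi_{\bx,J}=P_p(h_J\le\lambda/2\mid\bx_{J^c}).
\]
We regard $\Phi_{\bx,J}$ as a function of the variables $\xi_v(\bz)$ with $v\in V_J$. For each fixed $\by$, the variable $h_J(\by)$ is binomial, with mean at least $3\lambda/4$ by \eqref{eq:sampler}. Taking $\epsilon=1/3$ in \eqref{eq:chernoff} gives $\E\Phi_{\bx,J}\le2e^{-\lambda/36}$.

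Changing the single value $\xi_v(\bz)$ changes $\Phi_{\bx,J}$ by at most
\[
c_{v,\bz}=P_p(\bX_{C'_v}=\bz\mid\bx_{J^c}).
\]
For $v\in V_J$ the set $C'_v$ contains at least $m$ elements of $J$, so $c_{v,\bz}\le\rho^m$. Also $\sum_{\bz}c_{v,\bz}=1$. Hence the sum of the squares $c_{v,\bz}^2$ over $v\in V_J$ and all $\bz$ is at most $n\rho^m$, and \eqref{eq:mcd} gives
\[
\Pr\big(\Phi_{\bx,J}>3e^{-\lambda/36}\big)\le2\exp\Big(-\frac{2e^{-\lambda/18}}{n\rho^m}\Big)\le8^{-n}.
\]
The last inequality holds for large $n$, uniformly in $\lambda\le n^\eta$, because $m=n^{2\eta}$. There are at most $4^n$ pairs $(\bx,J)$. So we can fix the values $\xi_v(\bz)$ in such a way that (i) holds and
\begin{equation}\label{eq:Phi}
\Phi_{\bx,J}\le3e^{-\lambda/36}\le6e^{-\lambda/75}\qquad\mbox{for all $\bx$ and all $J\subseteq[n]\setminus W$ with }|J|\ge k.
\end{equation}

\emph{Verification of (ii).} Let $\bx\notin D$, and let $F=\{v:\xi_v(\bx_{C'_v})=1\}$, so that $4\lambda/5\le|F|\le6\lambda/5$. Take $U=\bigcup_{v\in F}C_v$. Let $J$ be disjoint from $W\cup U$, with $|J|\ge k$. Then $V_J\cap F=\emptyset$, and every $\by\in[\bx]_{J^c}$ has $\xi_v(\by_{C'_v})=1$ for all $v\in F$. Therefore
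\[
h(\by)\ge|F|+h_J(\by)\ge4\lambda/5+h_J(\by).
\]
If $h_J(\by)>\lambda/2$, then $h(\by)>6\lambda/5$ and $\by\in D$. Now (ii) follows from \eqref{eq:Phi}.
\end{proof}

\end{document}
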